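# Weak-to-Strong Generalization from Fully Trained Teachers, at Every Critical Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on the labels of a weaker teacher can be far more accurate than that teacher. The sharpest explanations of this effect use teachers with random, frozen features. We show that randomness is not needed: it is enough that the teacher has finished training.

Consider two-layer ReLU networks on the sphere, with a skip connection and all layers trained, and a generic polynomial target. From *every* critical point of the teacher's loss, at *every* width, a wide early-stopped student reaches error $\tilde\Theta(\mathcal L_{\rm TE}^2)$, where $\mathcal L_{\rm TE}$ is the teacher's error. The proof is deterministic and uses no universality hypothesis. For Gaussian inputs we obtain a quadratic improvement over teachers of *arbitrary depth and architecture*, when the target is a nondegenerate quadratic or the student adapts a suitable pre-trained model.

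We then pass the known quadratic limit. A student that solves the teacher's stationarity equations recovers the target *exactly* once the teacher's error is below a positive threshold. For quadratic targets we determine this threshold up to an absolute constant.

## 1 Introduction

Burns et al. (2024) found that a large language model fine-tuned on a small model's labels outperforms the small model. Medvedev et al. (2025) showed that a size advantage alone can cause such *weak-to-strong generalization*. Their teacher and student are random feature networks, with errors $\mathcal L_{\rm TE}$ and $\mathcal L_{\rm ST}$.

For ReLU features they obtained $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{1.49})$ under a Gaussian universality ansatz, and suggested that the true exponent is $2$. They also proved that a broad family of learning rules cannot exceed exponent $2$. Oliveira and Paquette (2026) reached exponent $2$ for random ReLU features in high dimension, again assuming universality.

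The teachers one cares about learn their features. Their mistakes are the outcome of a nonconvex optimization that depends on the target, and they need not resemble noise. Is the improvement an artifact of random features? Can anything be said without knowing which critical point training finds? And is a quadratic improvement all that the teacher's labels allow?

We answer these questions using only the teacher's first-order optimality conditions.

For two-layer ReLU networks and generic polynomial targets, **every approximate critical point, at every width, gives $\mathcal L_{\rm ST}=\tilde\Theta(\mathcal L_{\rm TE}^2)$** (Theorem 3.1). In particular, the law holds when teacher and student share an architecture, an initialization scheme and a training algorithm, and differ only in width and training time (Corollary 3.2). If only the teacher's top layer is optimized, **every hidden layer gives a polynomial improvement**, even an adversarial one (Theorem 3.3).

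For Gaussian inputs, **a quadratic improvement holds for teachers of any depth and architecture** with trainable affine first and last layers (Theorem 3.4). Here the target is a nondegenerate quadratic, or is realized by adapting the input and output of a pre-trained student.

Finally, **a student that sees only the teacher's predictions can have zero error while the teacher's error stays fixed and positive** (Theorem 4.1). All of this rests on an identity of Pohozaev type, explained in Section 5.

**Asymptotic Notation.** Positive constants $C,c$ may change between lines. They may depend on the dimension, the target and the student class, but never on the teacher's width, depth or weights. The notation $\tilde\Theta$ also hides powers of $\log(1/\mathcal L_{\rm TE})$.

## 2 Trained Networks, Critical Points, and the Weak-to-Strong Setup

Inputs $x\in\mathbb R^d$, $d\ge2$, have distribution $\mathcal D$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D)$. The target satisfies $\|f^*\|=1$. The teacher $f_{\rm teacher}=f_\theta$ is trained on $\mathcal L(\theta)=\|f_\theta-f^*\|^2$, and the student sees only inputs labeled by the teacher. Set

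$$r=f^*-f_{\rm teacher},\qquad \mathcal L_{\rm TE}=\|r\|^2,\qquad \mathcal L_{\rm ST}=\|f^*-f_{\rm student}\|^2 .$$

**Model 2.1 (Two-layer ReLU Network).** Inputs are uniform on $\mathbb S^{d-1}$, $\sigma(z)=\max(z,0)$, and

$$f_\theta(x)=v\cdot x+\sum_{i=1}^m w_i\,\sigma(u_i\cdot x),\qquad v\in\mathbb R^d,\quad w_i\in\mathbb R,\quad u_i\in\mathbb S^{d-1}.$$

The target is a linear function plus a smooth even function.

This is the ReLU model of Medvedev et al. with a skip connection added and the $u_i$ trainable. Gradients on the sphere are tangential, and $\mathcal L$ is $C^1$. We measure the distance from stationarity by

$$G=(1+|v|+\|w\|_1)\,|\nabla_v\mathcal L|+\sum_{i=1}^m\big(|w_i\,\partial_{w_i}\mathcal L|+|\nabla_{u_i}\mathcal L|\big).$$

It vanishes at every critical point, including saddles and poor local minima.

**Regular Targets.** Let $\Sigma h(u)=\mathbb E_x[\sigma(u\cdot x)h(x)]$. The even part of $f^*$ equals $\Sigma\mu^*$ for a unique smooth even function $\mu^*$. This is the density of top weights in an infinite network representing that part.

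**Condition 2.2.** The target is *regular*: $\mu^*$ and $\nabla\mu^*$ have no common zero.

This condition is open and scale invariant. By Sard's theorem, adding almost any constant to any target makes it regular. Regular targets therefore have full measure among the polynomial targets of degree at most $k$, for each $k$.

**Gradient Flow.** A network of width $M$ is trained on a labeling function $y$ by

$$\dot\theta=-\tfrac1{2M}\nabla_\theta\|f_\theta-y\|^2,\qquad v(0)=0,\quad w(0)=0,\quad u_i(0)\ \text{i.i.d. uniform}.\tag{1}$$

Our statements hold for every solution of (1). For fixed time $T$ and $M\to\infty$, the student becomes

$$f_{\rm student}=(\mathrm{id}-e^{-T\mathcal K})f_{\rm teacher},\qquad \mathcal K=\Sigma^2\tag{2}$$

(Lemma A.1). This is exactly the student of Medvedev et al. Its features barely move, because it is wide and stops early. We place no such restriction on the teacher.

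**Model 2.3 (Arbitrary Architecture).** Inputs are $N(0,I_d)$ and

$$f_\theta(x)=w\cdot\Phi(Ux+u_0)+w_0 .$$

Here $\Phi$ is any locally Lipschitz map whose local Lipschitz constant grows at most polynomially. It may contain any number of further layers, trained or not. The teacher is *stationary* if no direction in $(U,u_0,w,w_0)$ decreases $\mathcal L$ to first order. All local minima and all points of zero gradient are stationary.

## 3 Quantifying the Improvement over a Trained Teacher

For a polynomial target of degree $k$, let $\lambda$ be the smallest nonzero eigenvalue of $\mathcal K$ on polynomials of degree at most $k$. Put $T_*=\lambda^{-1}\log(4/\mathcal L_{\rm TE})$.

**Theorem 3.1 (Quadratic Law at Every Critical Point).** Consider Model 2.1 with a regular target. For every width, every $\theta$ and every $T>0$, the student (2) satisfies

$$\sqrt{\mathcal L_{\rm ST}}\le\|e^{-T\mathcal K}f^*\|+CT\,(\mathcal L_{\rm TE}+G).$$

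If $G\le\mathcal L_{\rm TE}/2$, and in particular at every critical point, the following hold.

1. For a polynomial target and $T=T_*$,
$$\tfrac1{16}\mathcal L_{\rm TE}^2\ \le\ \mathcal L_{\rm ST}\ \le\ C\,\mathcal L_{\rm TE}^2\log^2(4/\mathcal L_{\rm TE}).$$
2. For a smooth target, $\epsilon\in(0,1)$ and $T=\mathcal L_{\rm TE}^{-\epsilon/2}$, we have $\mathcal L_{\rm ST}\le C_\epsilon\mathcal L_{\rm TE}^{2-\epsilon}$.

If $\mu^*$ has no zeros, the terms $|\nabla_{u_i}\mathcal L|$ can be omitted from $G$.

The theorem does not ask how the teacher was obtained. Finite data, regularization and incomplete optimization enter only through $G$. Gradient flow meets the hypothesis even if its parameters never converge.

**Corollary 3.2 (Same Architecture, Same Algorithm).** Fix a regular polynomial target and $\delta\in(0,1)$. Train a teacher of any width $m\ge1$ on $f^*$ by (1).

1. Its error decreases to a limit $\mathcal L_\infty\ge cm^{-C}$. With probability at least $1-\delta$, $\mathcal L_\infty\le C\log^2(2m)/(\delta m)$.
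2. The fraction of times in $[t,2t]$ at which $G\le\mathcal L_{\rm TE}/2$ tends to $1$ as $t\to\infty$.
3. Stop the teacher at any such time. Train a student of width $M\ge\delta^{-1}(40T_*/\mathcal L_{\rm TE})^2$ on its labels by (1) until time $T_*$. With probability at least $1-\delta$,
$$\tfrac1{64}\mathcal L_{\rm TE}^2\le\mathcal L_{\rm ST}\le C\,\mathcal L_{\rm TE}^2\log^2(4/\mathcal L_{\rm TE}).$$

A polynomial improvement needs neither regularity, nor the skip connection, nor any assumption on the hidden layer.

**Theorem 3.3 (Every Hidden Layer).** Consider Model 2.1, with or without the skip connection, and a polynomial target with nonzero even part. Let $u_1,\dots,u_m$ be arbitrary, and let the remaining weights minimize the loss. Then the student (2) with $T=T_*$ has $\mathcal L_{\rm ST}\le C\mathcal L_{\rm TE}^{1+c}$.

**Teachers of arbitrary depth.** In Model 2.3 we consider two settings.

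*Quadratic setting.* The target is $f^*(x)=(x-x_0)^\top Q(x-x_0)+c_0$, with $Q$ symmetric and invertible. Put $\Gamma=(1+|x_0|)\|Q^{-1}\|_{\rm op}$. The student class consists of all polynomials of degree at most $2$. It is almost surely the span of $\binom{d+2}2$ Gaussian random features with biases and square activation, so no pre-training is involved.

*Pre-trained setting.* The student class is $g_\eta(x)=a\,\varphi(Vx+v_0)+a_0$, with $\eta=(a,a_0,V,v_0)$ in a compact set. The frozen body $\varphi$ is any $C^2$ function whose first two derivatives grow at most polynomially. We assume $f^*=g_{\eta^*}$, with $a^*\ne0$ and $V^*$ of full row rank. We also assume identifiability: $\|g_\eta-f^*\|\ge c|\eta-\eta^*|$ on the parameter set.

Define $\Lambda=1+\log(\|r\|_{L^4}^2/\|r\|^2)\ge1$. If the teacher has bounded fourth moment, $\Lambda$ is at most logarithmic in $1/\mathcal L_{\rm TE}$.

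**Theorem 3.4 (Quadratic Improvement for Any Architecture).** Let the teacher be stationary in Model 2.3, and let the student be the least-squares fit to its labels.

1. In the quadratic setting, $\mathcal L_{\rm ST}\le(e\,\Gamma\Lambda)^2\,\mathcal L_{\rm TE}^2$.
2. In the pre-trained setting, $\mathcal L_{\rm ST}\le C\Lambda^2\mathcal L_{\rm TE}^2$. The same holds for every $g_\eta$ that fits the teacher at least as well as $f^*$ does.

## 4 The Limit of Imitation, and How to Pass It

Medvedev et al. call a predictor *shrinking-optimal* if multiplying it by a factor in $[0,1]$ cannot improve its fit to its training labels. They prove $\mathcal L_{\rm ST}\ge\frac34\mathcal L_{\rm TE}^2$ when both models have this property. Stationary teachers have it, as do the student (2) and linear least squares. Exponent $2$ is thus optimal for these students.

A student can also use the fact that the teacher is stationary. Given a space $\mathcal Z$ of functions computed from $f_{\rm teacher}$, the *moment student* returns a member $g$ of its class with

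$$\langle g-f_{\rm teacher},z\rangle=0\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

In Model 2.3, let $\mathcal Z$ be spanned by $1$, $f_{\rm teacher}$, and the functions $(Ax+\beta)\cdot\nabla f_{\rm teacher}$ for all matrices $A$ and vectors $\beta$.

In Model 2.1, let the student class be the linear-plus-even polynomials of degree at most $k$. Let $\mathcal Z$ be spanned by the linear functions and by $\Sigma(\phi\,\Sigma^{-1}f^{\rm even}_{\rm teacher})$, for even polynomials $\phi$ of degree at most $2k$.

Neither definition refers to the teacher's weights.

**Theorem 4.1 (Exact Recovery from an Imperfect Teacher).**

1. In the quadratic setting, suppose the teacher is stationary and $\mathcal L_{\rm TE}\le(26\Gamma)^{-2}$. Then $f^*$ is the unique solution of (3). Moreover, $\mathrm{poly}(d,\Gamma,\|f_{\rm teacher}\|_{L^8},1/\epsilon,1/\delta)$ random teacher-labeled examples and one linear least-squares solve give $\mathcal L_{\rm ST}\le\epsilon$ with probability at least $1-\delta$.
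2. In the pre-trained setting there is $c>0$ with the following property. For every stationary teacher with $\mathcal L_{\rm TE}\le c$, the target is the unique solution of (3) with $\|g-f_{\rm teacher}\|^2\le c$.
3. In Model 2.1, let the target have degree at most $k$ and nonzero even part. For every hidden layer, if $(v,w)$ is optimal and $\mathcal L_{\rm TE}\le c$, then $f^*$ is the unique solution of (3).

The threshold in the first part has the right order. A constant factor above it, no student can guarantee any improvement.

**Proposition 4.2 (The Threshold Is Necessary).** For every $\Gamma\ge\sqrt{2d}$ there are two quadratic targets with this value of $\Gamma$, and one teacher that is stationary for both with $\mathcal L_{\rm TE}=2\Gamma^{-2}$. Every predictor has error at least $\mathcal L_{\rm TE}$ on one of the two targets.

Stationarity of the hidden layer is also needed for exponent $2$ in Theorem 3.1.

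**Proposition 4.3 (Frozen Hidden Layers Can Be Worse).** In Model 2.1 with $d=2$, there are a regular polynomial target and a sequence of hidden layers with optimal $(v,w)$ such that $\mathcal L_{\rm TE}\to0$, while the student (2) has $\mathcal L_{\rm ST}\ge c\,\mathcal L_{\rm TE}^{12/7}$ for every $T$.

These three results are proved in Appendix D.

## 5 Why Does Stationarity Help the Student?

Suppose that $X$ is a linear operator on functions, and that the teacher can move in the direction $Xf_{\rm teacher}$ by changing its weights. At a critical point, $\langle r,Xf_{\rm teacher}\rangle=0$. Substituting $f_{\rm teacher}=f^*-r$ gives

$$\langle r,Xf^*\rangle=\langle r,Xr\rangle.\tag{4}$$

The left side is linear in the residual, so one would expect it to have size $\sqrt{\mathcal L_{\rm TE}}$. The right side is $O(\mathcal L_{\rm TE})$ whenever the *symmetric part* of $X$ is bounded. This allows $X$ to differentiate, since a first derivative is antisymmetric up to lower-order terms. A student that learns only along directions $Xf^*$ therefore inherits squared error $O(\mathcal L_{\rm TE}^2)$.

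The choice $X=\mathrm{id}$ gives $\langle r,f^*\rangle=\mathcal L_{\rm TE}$. So the same identity also explains why imitation can do no better.

**Arbitrary Architecture.** The first layer can absorb any affine change of the input. Hence $X=(Ax+\beta)\cdot\nabla$ is available, whatever the later layers do. For a nondegenerate quadratic target, the functions $Xf^*$ and the constants span all quadratics. For a pre-trained student, together with $f^*$ they span the tangent space of its class at the target.

**Two-layer ReLU.** Here infinitely many operators are available. The teacher can reweight its units by any smooth function $\phi(u_i)$, and move them along any smooth vector field $\xi(u_i)$. On the target's weight density these operations act as

$$\mu^*\mapsto\phi\mu^*-\operatorname{div}(\xi\mu^*).$$

Where $\mu^*\ne0$, reweighting produces every smooth perturbation. Near a simple zero, motion supplies what is missing. For a regular target the residual is thus nearly orthogonal to every smooth function, and an early-stopped student barely sees it.

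## 6 General Estimates for the Teacher's Residual

The student (2) is controlled by a single weak norm of the residual.

**Lemma 6.1.** For every teacher, $\sqrt{\mathcal L_{\rm ST}}\le\|e^{-T\mathcal K}f^*\|+T\|\mathcal Kr\|$.

*Proof.* We have $f^*-f_{\rm student}=e^{-T\mathcal K}f^*+(\mathrm{id}-e^{-T\mathcal K})r$, and $0\le1-e^{-z}\le z$ for $z\ge0$. ∎

Our main technical result bounds this norm at every point of parameter space.

**Theorem 6.2 (Residual Estimate).** In Model 2.1 with a regular target, every network satisfies

$$\|\mathcal Kr\|\le C(\mathcal L_{\rm TE}+G).$$

If $\mu^*$ has no zeros, the terms $|\nabla_{u_i}\mathcal L|$ can be omitted from $G$.

For arbitrary hidden layers, we use the fact that accuracy forces the units to spread out.

**Lemma 6.3 (Coverage).** In Model 2.1, let the target be a polynomial with nonzero even part. For every network, each point of the sphere is within distance $C\mathcal L_{\rm TE}^{\,c}$ of some $\pm u_i$.

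For an affine field $\xi(x)=Ax+\beta$, write $|\xi|^2=2\|A\|_F^2+|\beta|^2$.

**Lemma 6.4 (Residual Estimate for Any Architecture).** In either setting of Model 2.3, a stationary teacher satisfies $r\perp\mathcal Z$. For every affine field $\xi$ and $\alpha,\alpha_0\in\mathbb R$,

$$|\langle r,\ \xi\cdot\nabla f^*+\alpha f^*+\alpha_0\rangle|\le(e\Lambda|\xi|+|\alpha|)\,\mathcal L_{\rm TE}.$$

Appendix A derives Theorem 3.1 and Corollary 3.2 from the first three results. Appendix B proves Theorem 6.2, Lemma 6.3 and Theorem 3.3. Appendix C proves Lemma 6.4 and Theorem 3.4.

## 7 Related Work

**Theory of Weak-to-Strong Generalization.** The setup, the student (2) and the quadratic lower bound are due to Medvedev et al. (2025). Oliveira and Paquette (2026) prove exponent $2$ for a deterministic equivalent of the random ReLU feature model, with a pure harmonic target and $d\to\infty$. They assume that this equivalent describes the network. Our two-layer results concern the network itself, in fixed dimension.

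Wu et al. (2026) obtain improved scaling laws for random feature ridge regression under concentration assumptions. Their examples include variance-dominated teachers whose error does not decay. In all three papers the teacher's features are random and frozen.

Charikar et al. (2024) bound the gain of a convex student class from below by its misfit to the teacher. Theorem 3.4 shows that, in our settings, stationarity forces this misfit to account for almost all of an accurate teacher's error.

Feature learning appears in Moniri and Hassani (2025), through one gradient step, and in Oh et al. (2025), whose teacher is a linear CNN. Awano and Suzuki (2026) show that a pre-trained student acquires a feature from an aligned teacher while retaining its other features. To our knowledge, no earlier result gives a polynomial improvement at all critical points of a trained nonlinear teacher.

**Origins of the Tools.** Testing stationarity against a deformation of the domain is the method of Pohozaev (1965). Faster convergence of residuals in weak norms is classical for finite elements, through Aubin–Nitsche duality (see Brenner and Scott, 2008). Multiplying trial functions by smooth functions appears in Nitsche and Schatz (1974). Those finite element arguments assume a good mesh, whereas we assume nothing about the positions of the units.

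Lemma B.1 is a spherical form of the commutator estimate of Kato and Ponce (1988), proved by the usual paraproduct decomposition. Lemma A.1 is a standard lazy-training argument (Chizat et al., 2019). Equation (3) is a method of moments in the sense of Hansen (1982). Błasiok et al. (2023) derive calibration from optimality under transformations of a network's output, an idea related to our use of transformations of its input.

## 8 Conclusion

A teacher that has finished training leaves a residual that is nearly orthogonal to the deformations of the target that its architecture permits. For two-layer ReLU networks and regular targets, these include all smooth perturbations within the model, which gives the optimal quadratic law at every critical point. For arbitrary architectures they include the affine deformations. The same equations can determine the target exactly.

Three questions remain open. We do not track the dependence on $d$ in Theorem 3.1. We do not determine the exponent at critical points for irregular targets. Finally, our results for deep teachers cover the two settings of Section 3, and do not extend Theorem 3.1 to deep teachers with general smooth targets.

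# Appendix

Throughout the appendix, $L=\mathcal L_{\rm TE}$.

## A Gradient Flow Dynamics

**Lemma A.1.** Let $\|y\|\le1$. With probability at least $1-\delta$, the flow (1) satisfies, for all $T$,

$$\|f_{\theta(T)}-(\mathrm{id}-e^{-T\mathcal K})y\|\le5T/\sqrt{\delta M}.$$

*Proof.* The error $h_t=y-f_{\theta(t)}$ obeys $\dot h_t=-\Theta_th_t$. Here $\Theta_t=M^{-1}\sum_p\partial_pf_\theta\otimes\partial_pf_\theta$, summed over orthonormal parameter directions. Thus $\|h_t\|\le1$, and the claim is trivial for $T>\sqrt M$.

We have $|\dot w_i|\le1/M$ and $|\dot u_i|\le|w_i|/M$. For $t\le\sqrt M$ this gives $|w_i|\le M^{-1/2}$ and $|u_i(t)-u_i(0)|\le1/M$. The contributions of $u$ and of $v$ to $\Theta_t$ then each have trace at most $1/M$. The contribution of $w$ is within $2/M$, in operator norm, of its initial value $\mathcal K_M$.

The operator $\mathcal K_M$ is an average of $M$ independent operators with mean $\mathcal K$ and Hilbert–Schmidt norm at most $1$. By Chebyshev's inequality, $\|\mathcal K_M-\mathcal K\|_{\rm op}\le(\delta M)^{-1/2}$ with probability at least $1-\delta$. On this event $\|\Theta_t-\mathcal K\|_{\rm op}\le5(\delta M)^{-1/2}$. The claim follows from

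$$h_T-e^{-T\mathcal K}y=-\int_0^Te^{-(T-t)\mathcal K}(\Theta_t-\mathcal K)h_t\,dt.\qquad∎$$

**Proof of Theorem 3.1.** Lemma 6.1 and Theorem 6.2 give the first inequality. For a polynomial target, $\|e^{-T\mathcal K}f^*\|\le e^{-\lambda T}$. For a smooth target it is at most $C_\beta T^{-\beta}$ for every $\beta>0$, since the nonzero eigenvalues of $\mathcal K$ decay polynomially by (5) below. This proves the upper bounds.

For the lower bound we follow the norm comparison of Medvedev et al. We have $2\langle r,f_\theta\rangle=-v\cdot\nabla_v\mathcal L-\sum_iw_i\partial_{w_i}\mathcal L$, so

$$\|f_\theta\|^2=1-L-2\langle r,f_\theta\rangle\le1-L+G\le1-L/2 .$$

In particular $L\le2$, so $T_*>0$. Also $\|f_{\rm student}\|\le\|f_\theta\|\le1-L/4$, which gives $\sqrt{\mathcal L_{\rm ST}}\ge L/4$. ∎

**Proof of Corollary 3.2.** Any $2m$ points leave an empty cap of radius $cm^{-1/(d-1)}$. Lemma 6.3 therefore gives $\mathcal L_\infty\ge cm^{-C}$. For the upper bound, apply Lemma A.1 to $y=f^*$ at time $\lambda^{-1}\log(2m)$, and use that the loss decreases.

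Along the flow, $\dot{\mathcal L}=-|\nabla\mathcal L|^2/(2m)$ and $\mathcal L(0)=1$. By Cauchy–Schwarz, the path has length at most $\sqrt t$ up to time $t$. Hence $G^2\le Cm(1+t)|\nabla\mathcal L|^2$, and for $t\ge1$,

$$\frac1t\int_t^{2t}G^2\le Cm^2\big(\mathcal L(t)-\mathcal L(2t)\big)\longrightarrow0 .$$

Since $\mathcal L_\infty>0$, Markov's inequality proves the second claim.

At the selected times $\|f_{\rm teacher}\|\le1$, as shown above. By Lemma A.1, the finite student is within $L/8$ of (2). Theorem 3.1 now gives the third claim. ∎

## B Proofs for Two-Layer ReLU Networks

### B.1 Preliminary Lemmas

Let $\Pi_k$ project onto spherical harmonics of degree $k$, and set

$$\|h\|_{H^t}^2=\sum_k(1+k)^{2t}\|\Pi_kh\|^2,\qquad s=\frac{d+2}2 .$$

By the Funk–Hecke formula, $\Sigma=\sum_k\sigma_k\Pi_k$. The coefficients are known (Bach, 2017, Appendix D): $\sigma_0>0$, $\sigma_1=1/(2d)$, $\sigma_k=0$ for odd $k\ge3$, and $\sigma_{k+2}=-\frac{k-1}{k+d+1}\sigma_k$ for even $k$. So for even $k,l$, the numbers $\omega_k=1/|\sigma_k|$ satisfy

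$$c(1+k)^s\le\omega_k\le C(1+k)^s,\qquad|\omega_k-\omega_l|\le C|k-l|(1+k+l)^{s-1}.\tag{5}$$

On even functions define $W=\sum_k\omega_k\Pi_k$. Then $\|Wh\|$ is comparable to $\|h\|_{H^s}$.

We use the following standard facts.

- A polynomial of degree less than $N$ satisfies $\|h\|_\infty\le CN^{(d-1)/2}\|h\|$.
- The Sobolev embeddings $H^{s-1}\subset C^0$ and $H^s\subset C^{1,1/3}$ hold, because $s-\frac{d-1}2=\frac32$.
- Multiplication by a fixed smooth function is bounded on every $H^t$.
- A product of harmonics of degrees $j$ and $l$ contains only degrees in $[|j-l|,j+l]$.
- The rotation fields $\Omega=u_a\partial_b-u_b\partial_a$, for coordinates $a<b$, are antisymmetric and commute with each $\Pi_k$. They are bounded from $H^t$ to $H^{t-1}$, and $\sum_\Omega(\Omega h)^2=|\nabla h|^2$.

Write $[W,\phi]g=W(\phi g)-\phi Wg$.

**Lemma B.1.** For smooth even $\phi$ and even $g\in H^s$,

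$$\|[W,\phi]g\|\le C\|\phi\|_{H^s}\|g\|_{H^{s-1}} .$$

*Proof.* By density, assume that both functions are polynomials. For $J\ge0$, let $\phi_J$ be the part of $\phi$ with degrees $2^J\le1+j<2^{J+1}$. Then $\|\phi_J\|_\infty\le C2^{-3J/2}\|\phi\|_{H^s}$. Write $g=g_J^-+g_J^+$, where $g_J^-$ contains the degrees $l$ with $1+l\le2^{J-1}$.

*Low degrees.* The function $[W,\phi_J]g_J^-$ has degrees in $[2^{J-1},2^{J+2}]$. Its norm is at most

$$C2^{Js}\|\phi_J\|\,\|g_J^-\|_\infty+\|\phi_J\|\,\|Wg_J^-\|_\infty\le C\|\phi_J\|_{H^s}\|g\|_{H^{s-1}} .$$

Each degree occurs for boundedly many $J$. The sum over $J$ thus has norm at most $C\|\phi\|_{H^s}\|g\|_{H^{s-1}}$.

*High degrees.* Split the degrees of $g_J^+$ into intervals $I$ of $2^J$ consecutive integers. For each nonzero piece $g_I$, choose an even $l_I\in I$. Then $2^J\le2(1+l_I)$, and $1+l$ is comparable to $1+l_I$ on $I$. All degrees of $g_I$, $\phi_Jg_I$ and $\phi_JWg_I$ lie within $3\cdot2^J$ of $l_I$. By (5),

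$$[W,\phi_J]g_I=(W-\omega_{l_I})(\phi_Jg_I)-\phi_J(W-\omega_{l_I})g_I$$

has norm at most $C2^J\|\phi_J\|_\infty\|g_I\|_{H^{s-1}}$. Each degree occurs for boundedly many $I$, so

$$\|[W,\phi_J]g_J^+\|\le C2^{-J/2}\|\phi\|_{H^s}\|g\|_{H^{s-1}} .$$

This is summable in $J$. ∎

Since $\sigma(z)=(|z|+z)/2$, the odd part of $r$ is linear. Write

$$\Sigma r(u)=R(u)+b\cdot u,\qquad R=\Sigma r^{\rm even}.$$

Then $\|WR\|=\|r^{\rm even}\|\le\sqrt L$ and $|b|\le\sqrt L$. The residual is Lipschitz, so $R\in H^{s+1}$. We use this last fact only to justify the calculations, and never use the size of that norm.

Differentiating the loss gives

$$\nabla_v\mathcal L=-4b,\qquad\partial_{w_i}\mathcal L=-2\,\Sigma r(u_i),\qquad\nabla_{u_i}\mathcal L=-2w_i\nabla(\Sigma r)(u_i).$$

Consequently,

$$|b|+\sum_i|w_i|\big(|R(u_i)|+|\nabla R(u_i)|\big)\le G.\tag{6}$$

The bounds on $|b|$ and $\sum_i|w_iR(u_i)|$ do not use $\nabla_{u_i}\mathcal L$.

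**Lemma B.2.** For every even $h\in H^s$,

$$\langle h,\mu^*\rangle=\sum_iw_ih(u_i)+\langle Wh,WR\rangle.\tag{7}$$

*Proof.* Write $h=\Sigma g$ with $g\in L^2$ even. Then $\langle h,\mu^*\rangle=\langle g,f^*\rangle$ and $\sum_iw_ih(u_i)=\langle g,f_\theta\rangle$. Their difference is $\langle\Sigma^{-1}h,\Sigma^{-1}R\rangle=\langle Wh,WR\rangle$. ∎

### B.2 Proof of Theorem 6.2

*Step 1: reweighting the units.* Let $\phi$ be smooth and even, and apply (7) to $h=\phi R$. By (6), the sum over units is at most $\|\phi\|_\infty G$ in absolute value. Writing $Wh=\phi WR+[W,\phi]R$ and using Lemma B.1 gives

$$|\langle\phi R,\mu^*\rangle|\le C\|\phi\|_{H^{s-1}}(L+G)+C\|\phi\|_{H^s}\|R\|_{H^{s-1}}\sqrt L.\tag{8}$$

*Step 2: moving the units.* Let $\psi$ be smooth and even, and apply (7) to $h=\psi\,\Omega R\in H^s$. The sum over units is at most $\|\psi\|_\infty G$ in absolute value. Since $\Omega$ commutes with $W$, integration by parts gives

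$$\langle W(\psi\,\Omega R),WR\rangle=-\tfrac12\,\mathbb E\big[(\Omega\psi)(WR)^2\big]+\langle[W,\psi]\Omega R,WR\rangle .$$

We have $\|\Omega\psi\|_\infty\le C\|\psi\|_{H^s}$ and $\|\Omega R\|_{H^{s-1}}\le C\sqrt L$. Lemma B.1 therefore yields

$$|\langle\psi\,\Omega R,\mu^*\rangle|\le C\|\psi\|_{H^s}(L+G).\tag{9}$$

*Step 3: reaching every test function.* By regularity, $Z=(\mu^*)^2+|\nabla\mu^*|^2$ is smooth, even and positive. Given an even polynomial $p$, set

$$\psi_\Omega=\frac{p\,\Omega\mu^*}Z,\qquad\phi=\frac{p\,\mu^*}Z-\sum_\Omega\Omega\psi_\Omega .$$

Then $p=\phi\mu^*+\sum_\Omega\Omega(\psi_\Omega\mu^*)$, and hence

$$\langle R,p\rangle=\langle\phi R,\mu^*\rangle-\sum_\Omega\langle\psi_\Omega\,\Omega R,\mu^*\rangle .$$

Moreover, $\|\psi_\Omega\|_{H^s}+\|\phi\|_{H^{s-1}}\le C\|p\|_{H^s}$ and $\|\phi\|_{H^s}\le C\|p\|_{H^{s+1}}$. By (8) and (9),

$$|\langle R,p\rangle|\le C\|p\|_{H^s}(L+G)+C\|p\|_{H^{s+1}}\|R\|_{H^{s-1}}\sqrt L.\tag{10}$$

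*Step 4: recovering the lost derivative.* Put $Y=\|R\|_{H^{-s}}$ and $B=\|R\|_{H^s}\le C\sqrt L$. We may assume $Y>0$. Hölder's inequality on the harmonic coefficients gives

$$\|R\|_{H^{s-1}}\le B\,(Y/B)^{1/(2s)} .$$

Let $N\ge1$. Bound the degrees $1+k\le N$ of $R$ by duality and (10), using $\|p\|_{H^{s+1}}\le N\|p\|_{H^s}$. The other degrees contribute at most $N^{-2s}B$ to $Y$. Thus

$$Y\le C(L+G)+CN\,(Y/B)^{1/(2s)}B\sqrt L+N^{-2s}B .$$

Choose $N=(2B/Y)^{1/(2s)}$. The last term is then $Y/2$, and the middle term is at most $CB\sqrt L\le CL$. So $Y\le C(L+G)$. Finally, by (5) and (6),

$$\|\mathcal Kr\|\le\|\Sigma R\|+|b|\le CY+G\le C(L+G).$$

If $\mu^*$ has no zeros, take $\phi=p/\mu^*$ in (8). This gives $Y\le C(L+G)$ directly, without using $\nabla_{u_i}\mathcal L$. ∎

### B.3 Arbitrary Hidden Layers

**Proof of Lemma 6.3.** Let $k\ge1$ bound the degree of $\mu^*\not\equiv0$. Suppose that an open cap of radius $h\le1$ contains no $\pm u_i$. It suffices to show $h\le CL^c$.

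Take a great circle through the center of the cap and a maximizer of $|\mu^*|$. On it, $\mu^*$ is a trigonometric polynomial of degree at most $k$. Interpolate at $2k+1$ equally spaced points of the central arc of length $h/2$. The Lagrange basis functions are bounded by $Ch^{-2k}$, so $|\mu^*|\ge ch^{2k}$ at one of these points.

Since $\mu^*$ is Lipschitz, the empty cap contains a cap of radius $\rho=c'h^{2k}$ on which $\mu^*$ has constant sign and $|\mu^*|\ge c\rho$. Let $\chi\ge0$ be a smooth even bump supported on this cap and its antipode. Choose it equal to $1$ on the concentric caps of half the radius, with $\|\chi\|_{H^s}\le C\rho^{-s-1}$. It vanishes at every $u_i$, so (7) gives

$$c\rho^d\le|\langle\chi,\mu^*\rangle|\le C\rho^{-s-1}\sqrt L .\qquad∎$$

**Proof of Theorem 3.3.** Let $h=CL^c$ be the radius in Lemma 6.3. We may assume $h\le1$, since otherwise $L$ is bounded below and the claim is trivial.

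Optimality of $w$ gives $\Sigma r(u_i)=0$ for all $i$, and $\Sigma r$ is $C\sqrt L$-Lipschitz. For every $u$, one of $\Sigma r(\pm u)=R(u)\pm b\cdot u$ therefore has absolute value at most $\eta=Ch\sqrt L$. Hence

$$\big|\,|R(u)|-|b\cdot u|\,\big|\le\eta\qquad\text{for all }u.\tag{11}$$

The function $|b\cdot u|$ has a kink and $R$ does not, which forces $b$ to be small. To see this, parametrize a great circle so that $b\cdot u=|b|\sin t$. On it, $R$ is $\pi$-periodic. Put $\tau=h^{3/4}$.

If $|b|\sin\tau>\eta$, then (11) shows that $R$ has no zero on $[\tau,\pi-\tau]$. So $R(\tau)$ and $R(-\tau)=R(\pi-\tau)$ have the same sign. Using $\|R\|_{C^{1,1/3}}\le C\sqrt L$, we get

$$2|b|\sin\tau-4\eta\le|R(\tau)+R(-\tau)-2R(0)|\le C\tau^{4/3}\sqrt L .$$

In this case, and also if $|b|\sin\tau\le\eta$, we conclude $|b|\le Ch^{1/4}\sqrt L$. By (11),

$$\|\mathcal Kr\|\le\|\Sigma r\|_\infty\le2|b|+\eta\le CL^{1/2+c/4}.$$

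Apply Lemma 6.1, and absorb the logarithm by decreasing $c$. ∎

## C Proofs for Arbitrary Architectures

For $\xi=Ax+\beta$, define $D\xi=x^\top Ax-\operatorname{tr}A+\beta\cdot x$. Then $\|D\xi\|\le|\xi|$. Gaussian integration by parts reads

$$\mathbb E[\xi\cdot\nabla h]=\mathbb E[h\,D\xi]\tag{12}$$

for locally Lipschitz $h$ whose gradient grows at most polynomially. We also use Gaussian hypercontractivity: $\|q\|_{L^p}\le(p-1)\|q\|$ for $p\ge2$ and polynomials $q$ of degree at most $2$ (O'Donnell, 2014, Chapters 9 and 11).

**Proof of Lemma 6.4.** Changing $(U,u_0)$ to $(U+tUA,\ u_0+tU\beta)$ changes the teacher to $f_{\rm teacher}(x+t\xi(x))$. By Rademacher's theorem and dominated convergence, the loss is differentiable along this line at $t=0$. Stationarity gives $\langle r,\xi\cdot\nabla f_{\rm teacher}\rangle=0$. Varying the last layer gives $\langle r,f_{\rm teacher}\rangle=\langle r,1\rangle=0$. So $r\perp\mathcal Z$, and (4) and (12) give

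$$\langle r,\ \xi\cdot\nabla f^*+\alpha f^*+\alpha_0\rangle=\tfrac12\mathbb E[r^2D\xi]+\alpha L .$$

Write $r^2=(r^2)^{1-1/\Lambda}(r^4)^{1/(2\Lambda)}$. By Hölder's inequality and hypercontractivity,

$$\mathbb E\big[r^2|D\xi|\big]\le L\,\big(\|r\|_{L^4}^2/L\big)^{1/\Lambda}\,\|D\xi\|_{L^{2\Lambda}}\le2e\Lambda L\,|\xi|.\qquad∎$$

**Proof of Theorem 3.4.** *Quadratic setting.* Let $q=x^\top Bx+\gamma\cdot x+\gamma_0$ with $B$ symmetric. Then $\|q\|^2\ge2\|B\|_F^2+|\gamma|^2$. Define

$$\xi_q=\tfrac12Q^{-1}(Bx+Bx_0+\gamma).$$

Since $\nabla f^*=2Q(x-x_0)$, direct calculation gives

$$\xi_q\cdot\nabla f^*=q-q(x_0),\qquad|\xi_q|\le\Gamma\|q\|.\tag{13}$$

Take $q=f^*-f_{\rm student}$, which is the orthogonal projection of $r$ onto the quadratics. By Lemma 6.4, $\|q\|^2=\langle r,q\rangle\le e\Lambda\Gamma L\|q\|$.

*Pre-trained setting.* Let $q=g_\eta-f^*$, and let $(V^*)^+$ be a right inverse of $V^*$. Set

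$$\xi=(V^*)^+\big((V-V^*)x+v_0-v_0^*\big),\qquad\alpha=(a-a^*)/a^* .$$

Taylor's theorem in $\eta$, the growth assumption and identifiability give, for some constant $\alpha_0$,

$$\|q-(\xi\cdot\nabla f^*+\alpha f^*+\alpha_0)\|\le C\|q\|^2,\qquad|\xi|+|\alpha|\le C\|q\|.\tag{14}$$

If $g_\eta$ fits the teacher at least as well as $f^*$ does, then $\|q+r\|\le\|r\|$. By Lemma 6.4,

$$\|q\|^2\le2|\langle r,q\rangle|\le C\Lambda L\|q\|+C\sqrt L\,\|q\|^2 .$$

If $C\sqrt L\le1/2$, absorb the last term. Otherwise, $\|q\|\le2\sqrt L\le4CL$. ∎

## D Proofs of Exact Recovery and of the Limitations

**Proof of Theorem 4.1.** *Part 1.* By Lemma 6.4, $f^*$ solves (3). Let $q$ be a quadratic with mean zero, and let $\xi=\xi_q=Ax+\beta$. By (12) and (13),

$$\langle q,\xi\cdot\nabla f_{\rm teacher}\rangle=\|q\|^2-\langle r,\ q\,D\xi-\xi\cdot\nabla q\rangle .$$

Hypercontractivity gives $\|q\,D\xi\|\le9|\xi|\|q\|$. The standard deviation of $\xi\cdot\nabla q=(Ax+\beta)\cdot(2Bx+\gamma)$ is at most

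$$2\sqrt2\|A\|_F\|B\|_F+\|A\|_F|\gamma|+2\|B\|_F|\beta|\le4|\xi|\|q\| .$$

Since $r$ has mean zero, it follows that

$$\langle q,\xi_q\cdot\nabla f_{\rm teacher}\rangle\ge(1-13\Gamma\sqrt L)\|q\|^2\ge\tfrac12\|q\|^2.\tag{15}$$

The difference of two solutions of (3) has mean zero and makes the left side vanish. So the solution is unique.

For the sample bound, let $y=f_{\rm teacher}-\mathbb Ef_{\rm teacher}$ and write $g=\mathbb Ef_{\rm teacher}+q$. By (12), the equations in (3) indexed by affine fields are

$$\mathbb E\big[y\,(q\,D\xi-\xi\cdot\nabla q)\big]=\tfrac12\mathbb E[y^2D\xi].$$

In orthonormal bases for $\xi$ and for mean-zero $q$, this is a consistent linear system with $O(d^2)$ equations and unknowns. Its solution has norm at most $1$. By (13) and (15), its smallest singular value is at least $1/(2\Gamma)$.

Each coefficient is a fixed polynomial in expectations $\mathbb E[f_{\rm teacher}^j\,p]$, where $j\le2$ and $p$ is a known polynomial of degree at most $4$. These integrands have variance bounded by a polynomial in $d$ and $\|f_{\rm teacher}\|_{L^8}$. By Chebyshev's inequality and a union bound, polynomially many examples estimate $\mathbb Ef_{\rm teacher}$ and all coefficients to any inverse polynomial accuracy.

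Suppose the matrix (in operator norm) and the right side have error at most $\tau\le1/(4\Gamma)$. The estimated matrix then has smallest singular value at least $1/(4\Gamma)$, and the true solution has residual at most $2\tau$. So the least-squares solution has error at most $8\Gamma\tau$, which proves the claim.

*Part 2.* Again $f^*$ is a solution. Let $g_\eta$ be another, and put $q=g_\eta-f^*$. Then $q\perp\mathcal Z$ and $\|q\|\le2\sqrt c$. Take $\xi,\alpha$ from (14), and let $X=\xi\cdot\nabla+\alpha$. We obtain

$$\|q\|^2-C\|q\|^3\le\langle q,Xf^*\rangle=\langle q,Xr\rangle=\langle r,\ q\,D\xi-\xi\cdot\nabla q+\alpha q\rangle\le C\sqrt L\,\|q\|^2 .$$

The last step uses identifiability and the pointwise bound $|q(x)|+|\nabla q(x)|\le C|\eta-\eta^*|(1+|x|)^C$. For small enough $c$, this forces $q=0$.

*Part 3.* We have

$$\Sigma(\phi\,\Sigma^{-1}f_{\rm teacher}^{\rm even})(x)=\tfrac12\sum_iw_i\phi(u_i)\,|u_i\cdot x| .$$

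This lies in the span of the teacher's units and the linear functions. Hence $f^*$ solves (3).

If $g$ is another solution, then $q=g-f^*$ is even and $\sum_iw_i\phi(u_i)\,\Sigma q(u_i)=0$ for every permitted $\phi$. Choose $\phi=\mu^*\Sigma q$, and apply (7) to $h=\mu^*(\Sigma q)^2$. This gives

$$\|\mu^*\Sigma q\|^2=\langle Wh,WR\rangle\le C\sqrt L\,\|q\|^2 .$$

The map $q\mapsto\mu^*\Sigma q$ is injective on the finite-dimensional space of even polynomials of degree at most $k$. So the left side is at least $c\|q\|^2$, and $q=0$ when $L$ is small. ∎

**Proof of Proposition 4.2.** Choose $a>0$ with $2(d-1)a^2+2\Gamma^{-2}=1$. Then $a\ge1/\Gamma$. Set

$$f_0=a\sum_{j<d}(x_j^2-1),\qquad f_\pm^*=f_0\pm\Gamma^{-1}(x_d^2-1).$$

A network with $d-1$ square-activation units computes $f_0$. Its parameter derivatives lie in the span of $1$, $x_j$ and $x_jx_l$, with $j<d$ and $l\le d$. All of these are orthogonal to $x_d^2-1$. The network is thus stationary for both targets, with $L=2\Gamma^{-2}$. Since $\|f_+^*-f_-^*\|=2\sqrt L$, the triangle inequality finishes the proof. ∎

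**Proof of Proposition 4.3.** Parametrize the circle by its angle $t$. Here $s=2$ and $\omega_k=\pi|k^2-1|$, so $W^2=\pi^2(\partial_t^2+1)^2$. Take $f^*=\sqrt2\sin2t$. Its density $\mu^*=3\pi f^*$ is regular.

For small $h$, let $O=(0,h)+\pi\mathbb Z$. Project $f^*$ onto the closed span of the linear functions and all units with angle outside $O$, and let $r$ be the residual. It is even, and $R=\Sigma r\in C^1$ vanishes outside $O$.

If $\chi$ is smooth, even and supported in $O$, then $\Sigma^{-1}\chi$ is orthogonal to that span. Hence $\langle W\chi,WR\rangle=\langle\chi,\mu^*\rangle$. This means

$$\pi^2(\partial_t^2+1)^2R=\mu^*\ \text{ on }(0,h),\qquad R=R'=0\ \text{ at }0\text{ and }h .$$

Write $R(t)=h^5\bar R(t/h)$. The equation becomes $\pi^2(\partial_z^2+h^2)^2\bar R=\mu^*(hz)/h$ on $(0,1)$. As $h\to0$, this is a regular perturbation of $\pi^2\bar R''''=6\pi\sqrt2\,z$ with the same boundary conditions. So $\bar R$ converges uniformly to a positive multiple of $z^2(1-z)^2(z+2)$. Consequently,

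$$\langle r,1\rangle=\pi\langle R,1\rangle=\Theta(h^6),\qquad\|r\|^2=\langle R,\mu^*\rangle=\Theta(h^7).$$

Projections onto increasing finite sets of permitted units, with dense union, converge to this projection. Both estimates therefore hold for some finite teacher.

If $T\le1$, then $\|\mathcal K\|_{\rm op}\le1$ gives $\|f_{\rm student}\|\le1-e^{-1}$, and so $\mathcal L_{\rm ST}\ge e^{-2}$. If $T\ge1$, the target has mean zero and the student has mean $-(1-e^{-T\sigma_0^2})\langle r,1\rangle$. In both cases, $\mathcal L_{\rm ST}\ge ch^{12}\ge c'L^{12/7}$. ∎
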